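# Oblivious Single-Sink Buy-at-Bulk Network Design with $k$ Edge-Disjoint Paths: A Nearly Optimal Ratio for Every Fixed $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an undirected graph with non-negative edge lengths, a sink $r$, and $n$ sites at which demands may arise. In the *protected single-sink buy-at-bulk* (PSSBB) problem, each demand must be carried in full on a prescribed number, at most $k$, of edge-disjoint paths to $r$. Capacity is bought from a list of cable types common to all edges. We show that the paths can be fixed before the demands or the cable types are known. For every $\epsilon\in(0,1]$, a randomized algorithm chooses paths for all sites in expected polynomial time. For any demands and cable types chosen independently of its random bits, the expected cost is at most $(2k)^{O(1/\epsilon)}\log^{1+\epsilon}n$ times the optimum. For fixed $k$ this gives the ratio $\log^{1+o(1)}n$, against a lower bound of $\Omega(\log n)$. The same ratio follows for the online problem. A polynomial dependence on $k$ is unavoidable when requirements differ, and with several sinks the ratio is $\Omega(\sqrt n)$ already for $k=2$.

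## 1 Introduction

Let $G=(V,E)$ be an undirected graph with non-negative edge lengths, a sink $r$, and a set $D\subseteq V\setminus\{r\}$ of $n\ge2$ *sites*. A *demand* has a site, a size, and a *requirement* $j\le k$. It must be given a *route*, which consists of $j$ edge-disjoint paths from its site to $r$, and its full size is reserved on each of these paths. There are $K$ cable types. Type $i$ has capacity $u_i>0$ and costs $\sigma_i>0$ per unit length, and any number of cables may be laid on an edge. The *protected single-sink buy-at-bulk* (PSSBB) problem asks for routes and sufficient cables of least total cost. For $k=1$ it is the single-sink buy-at-bulk (SSBB) problem with indivisible demands.

Telecommunication networks use disjoint paths so that traffic survives the failure of links. These paths often have to be planned before the traffic and the prices are known. An *oblivious* algorithm sees only $G$, $r$, $D$ and $k$, and chooses a random route for every site and every feasible requirement. It has ratio $\alpha$ if, for all demands and cable types chosen independently of its random bits, the expected cost of cabling its routes is at most $\alpha$ times the optimum.

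The study of buy-at-bulk approximation began with Salman et al. [24]. Guha, Meyerson and Munagala [15] obtained a constant ratio for the SSBB problem. Gupta, Kumar and Roughgarden [18] gave a sampling algorithm for divisible demands, and Jothi and Raghavachari [22] found a redistribution procedure that keeps each demand on one path. Grandoni and Rothvoß [14] lowered the constants. Goel and Post [13] showed that a constant ratio needs no knowledge of the cable types, provided that the demands are known. When both are unknown, the method of Awerbuch and Azar [3] and the tree embedding of Fakcharoenphol, Rao and Talwar [10] give the ratio $O(\log n)$, which is optimal [21].

Antonakopoulos et al. [2] introduced protection, and gave a constant ratio for one sink, two paths and one cable type. Polylogarithmic ratios for two paths and general costs are due to Gupta, Krishnaswamy and Ravi [16] (edge-disjoint) and Chekuri and Jain [6] (vertex-disjoint). For one sink and larger fixed $k$, Chekuri and Korula [7] obtained a subpolynomial ratio; see [5] for the open questions. All these algorithms know the demands.

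With one cable type of unlimited capacity, the problem becomes the Steiner network problem. It has an $\tilde O(k\log^3|V|)$-competitive online algorithm, even for arbitrary pairs [17]. Recent online results either give up some connectivity [19] or augment a given network [11]. An online algorithm may adapt to earlier demands. We know of no oblivious algorithm with a polylogarithmic ratio for any $k\ge2$.

In this paper, we give an oblivious algorithm for the PSSBB problem with ratio $(2k)^{O(1/\epsilon)}\log^{1+\epsilon}n$, for every $\epsilon\in(0,1]$. For fixed $k$, a suitable $\epsilon$ gives $\log n\cdot2^{O(\sqrt{\log\log n})}$. Thus the guarantee of [3, 10] extends almost intact to any fixed number of edge-disjoint paths to one sink. In that setting it also lowers the exponent of the online bound in [17] from $3$ to $1+o(1)$. The lower bounds are $\Omega(\log n)$ and, for differing requirements, $\Omega(\sqrt k)$. No comparable theorem holds for several sinks. We do not treat vertex-disjoint paths.

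The algorithms of [18, 22] hand the demand of a group to a random member. This fails with protection, since a site may have $k$ cheap paths to a set of hubs that are themselves poorly connected. We therefore use random hubs only to *name* groups, and redistribute each group's demand to a few of its own members. The main task is to show that few names occur along an Euler tour of an optimal network. For $k=1$, the distance to a set changes slowly along the tour. For $k\ge2$, the cost of $k$ disjoint paths to a set can jump across an edge of length zero. Lemmas 7–9 show that the optimal network pays for these jumps.

## 2 Preliminaries

Parallel edges are allowed. Let $c_e$ be the length of edge $e$, and $c(F)$ the total length of a subgraph $F$. We write $x^+=\max(x,0)$ and $Z+r=Z\cup\{r\}$. Logarithms are to base 2.

A *$j$-fan* from $t$ to $Z$ consists of $j$ edge-disjoint paths from $t$ to vertices of $Z$, not necessarily distinct. The paths are trivial if $t\in Z$. Let $\varphi_j(t,Z)$ be the least length of such a fan. For $P>0$, define
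$$\psi_P(t,Z)=\min_{0\le j\le k}\{\varphi_j(t,Z)+(k-j)P\}.$$
This is the cost of a $k$-fan when any path may be omitted for a penalty of $P$.

A *potential* is a function $p:V\to[0,\infty)$. For $e=uv$, let $|p|_e=|p(u)-p(v)|$. Put
$$\Phi_\lambda(p)=\sum_e(|p|_e-\lambda c_e)^+,\qquad \Phi=\Phi_1 .$$
Cutting $p$ at height $x\ge0$ gives the potentials $p^x=(p-x)^+$ and $p_x=\min(p,x)$. Since $|p|_e=|p^x|_e+|p_x|_e$,
$$\Phi(p^x)+\Phi(p_x)\le\Phi(p).\tag{1}$$

The following lemma restates duality and integrality for minimum-cost flows [1]. Part (b) is obtained by adding an uncapacitated arc of cost $P$ from $t$ to $Z$.

**Lemma 1 (Flow duality).**

(a) *If $\varphi_j(t,Z)$ is finite, it is the maximum of $jp(t)-\Phi(p)$ over potentials that vanish on $Z$. One may require $p\le p(t)$.*

(b) *$\psi_P(t,Z)$ is the maximum of $kp(t)-\Phi(p)$ over potentials $p\le P$ that vanish on $Z$.*

(c) *Let $X,Z$ be disjoint and $h,\lambda>0$. The maximum of $\sum_Q(h-\lambda c(Q))$ over families of edge-disjoint $X$–$Z$ paths equals the minimum of $\Phi_\lambda(q)$ over potentials with $q=h$ on $X$ and $q=0$ on $Z$.*

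**Lemma 2.** *Whenever the quantities are finite,*
$$\varphi_j(t,Y)\le\varphi_j(t,Z)+\max_{z\in Z}\varphi_j(z,Y),\tag{2}$$
$$\psi_P(t,Y)+\psi_P(t,Z)\le\psi_P(t,Y\cup Z)+\psi_P(t,Y\cap Z).\tag{3}$$

*Proof.* For (2), let $p$ be optimal for $\varphi_j(t,Y)$, let $z$ maximize $p$ on $Z$, and put $x=p(z)$. By (1),
$$jp(t)-\Phi(p)\le[jp^x(t)-\Phi(p^x)]+[jp_x(z)-\Phi(p_x)].$$
Here $p^x$ vanishes on $Z$ and $p_x$ vanishes on $Y$, so Lemma 1(a) applies.

For (3), let $p,q$ be optimal for the two terms on the left. Then $\min(p,q)$ vanishes on $Y\cup Z$, and $\max(p,q)$ vanishes on $Y\cap Z$. Each term of $\Phi$ is a convex function of a difference, so $\Phi(\min(p,q))+\Phi(\max(p,q))\le\Phi(p)+\Phi(q)$. ∎

The next lemma makes the supports of several potentials disjoint. It can be viewed as a dual form of Chuzhoy and Khanna's bound [8] on the total cost of connecting each terminal to the others.

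**Lemma 3 (Separation).** *Given potentials $p_1,\dots,p_m$, put $p_0=0$ and $p_i'=(p_i-\max_{l\ne i}p_l)^+$. At most one $p'_i$ is positive at any vertex, and*
$$\sum_i\Phi_{2\lambda}(p_i')\le\sum_i\Phi_\lambda(p_i),\qquad \sum_i\Phi_0(p_i')\le2\lambda c(E)+\sum_i\Phi_\lambda(p_i).$$

*Proof.* The first claim is clear. Fix an edge $e=uv$ at which some $p'_i$ is nonzero. We claim that $\sum_i|p'_i|_e$ is at most the sum of two distinct terms $|p_i|_e$ and $|p_l|_e$.

If $p_i'(u)>0$ and $p_l'(v)>0$ with $i\neq l$, the sum equals $p_i'(u)+p_l'(v)$. Otherwise only one index $i$ contributes, say with $p_i'(u)\ge p_i'(v)$, and we let $l\ne i$ maximize $p_l(v)$. In both cases the sum is at most $(p_i(u)-p_l(u))-(p_i(v)-p_l(v))$, which proves the claim. Hence
$$\sum_i|p'_i|_e\le2\lambda c_e+\sum_i(|p_i|_e-\lambda c_e)^+,$$
and both inequalities follow by summing over $e$. ∎

## 3 The Algorithms

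We first treat one cable type of unlimited capacity, with every requirement equal to $k$. Section 3.1 constructs the routes and Section 3.2 bounds their cost. Section 3.3 passes to arbitrary cables and requirements, and gives the lower bounds.

### 3.1 The Oblivious Steiner Network Problem

Discard the sites that have no $k$-fan to $r$; we only use $|D|\le n$. For $S\subseteq D$, let $\mathrm{opt}(S)$ be the least length of a subgraph containing a route for each site of $S$.

Let $\Lambda=\lceil\log 2n\rceil$, so that $\sum_{i\le n}1/i\le\Lambda$. Let $\mu$ be the least positive integer with $2^\mu\ge512k^2\Lambda^2\mu^2$, and put
$$M=2^\mu,\qquad s=32k^2\mu,\qquad L=\Lambda+\mu,\qquad \rho=2(4s+1)(2s+1).$$
Then $M=(k\Lambda)^{O(1)}$ and
$$8sL\Lambda\le M.\tag{4}$$

A *scale* is an integer power of 2. At scale $P$ we write $\eta=P/M$. A *draw* at scale $P$ consists of a uniformly random order $a_1,a_2,\dots$ of $D$ and an independent uniform $\xi\in(0,kP]$. Let $Y_i=\{r,a_1,\dots,a_i\}$. The *hub* of $t\in D+r$ is $a_i$ if
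$$\psi_P(t,Y_i)<\xi\le\psi_P(t,Y_{i-1})-\eta,\tag{5}$$
and is $r$ if there is no such $i$. At most one $i$ satisfies (5). The use of a random order and a random threshold comes from [4, 10].

Call a site $a\in Y$ *critical* for $t$ in $Y$ if $\psi_P(t,Y-a)>\psi_P(t,Y)$. Such a site ends a path in every optimal solution for $\psi_P(t,Y)$. So at most $k$ sites are critical, and each is within distance $P$ of $t$. In particular, a hub of $t$ other than $r$ is within distance $P$ of $t$.

**Lemma 4.** *If $r\in Z$ and $\varphi_k(t,Z)\ge P$, then the hub of $t$ lies outside $Z$ with probability at least $1/(2k)$.*

*Proof.* The gains $\Delta_i=\psi_P(t,Y_{i-1})-\psi_P(t,Y_i)$ sum to $\psi_P(t,\{r\})$. For $a_i\in Z$, inequality (3) gives
$$\Delta_i\le\psi_P(t,Y_{i-1}\cap Z)-\psi_P(t,Y_i\cap Z).$$
These bounds telescope, so the gains with $a_i\notin Z$ sum to at least $\psi_P(t,Z)\ge P$.

Given the set $Y_i$, the site $a_i$ is uniform in $Y_i-r$. Hence $\mathbf{Pr}[\Delta_i>0]\le k/i$. The required probability is therefore at least $(P-k\Lambda\eta)/(kP)\ge1/(2k)$. ∎

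Say that $t$ is *close* to $v$ at scale $P$ if their hubs differ with probability at most $1/(4k)$. A few hubs of $v$ serve all such $t$ at once. The proof combines double sampling [20] with Kleinberg's observation [23] that small cuts split a sample in few ways.

**Lemma 5.** *Let $A$ consist of the hubs of $v$ in $s$ independent draws. With probability at least $1-M^{-2}$, every $t$ close to $v$ satisfies $\varphi_k(t,A+r)\le(2s+1)P$.*

*Proof.* Let $A'$ be a second, independent sample, and count members with multiplicity. Fix a shortest-path tree from $v$. Let $T$ be its subtree spanning $v$ and the members of both samples other than $r$. Then $c(T)\le2sP$. Let $\mathcal E$ be the event that some $U\subseteq V-r$ is crossed by fewer than $k$ edges of $T$, misses $A$, and contains at least $s/(8k)$ members of $A'$.

Suppose that $A$ fails for some $t$ close to $v$. Take $p\le p(t)$ vanishing on $A+r$ with $kp(t)-\Phi(p)>(2s+1)P$. By continuity, there is $x\in(0,p(t))$ with $kp^x(t)-\Phi(p^x)=P$. Thus $\varphi_k(t,\{p\le x\})\ge P$. By Lemma 4 and closeness, a hub of $v$ lies in $\{p>x\}$ with probability at least $1/(4k)$. By Chebyshev's inequality, at least $s/(8k)$ members of $A'$ lie there with probability at least $1/2$.

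By (1), $kx-\Phi(p_x)>2sP$, and so
$$\sum_{e\in T}|p_x|_e\le c(T)+\Phi(p_x)<kx.$$
Hence, for some $y\in(0,x)$, fewer than $k$ edges of $T$ cross $U=\{p>y\}$. This shows that $\mathbf{Pr}[A\text{ fails}]\le2\,\mathbf{Pr}[\mathcal E]$.

Split $T$ at $v$, at the sampled vertices and at its branch points. This gives at most $4s$ paths. The sampled vertices in $U$ are determined by whether $v\in U$ and by which paths cross $U$ an odd number of times. There are thus at most $2(4s+1)^{k-1}\le2M^{k-1}$ possibilities.

Now exchange the $i$th members of $A$ and $A'$ with probability $1/2$, independently for each $i$. This changes neither $T$ nor the distribution of the samples. Each possibility then witnesses $\mathcal E$ with probability at most $2^{-s/(8k)}=M^{-4k}$. Therefore $\mathbf{Pr}[A\text{ fails}]\le4M^{-3k-1}\le M^{-2}$. ∎

The next lemma replaces the hubs of a group by members of that group.

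**Lemma 6 (Redistribution).** *Let $C\subseteq D$ and $|A|\le s$, with $\varphi_k(t,A+r)\le(2s+1)P$ for all $t\in C$. In expected polynomial time one can find $J\subseteq C$ with $|J|\le4s\mu$ and $\varphi_k(t,J+r)\le\rho P$ for all $t\in C$.*

*Proof.* Take any $B\subseteq C$ of size $4s+1$. Let $F$ be the union of the shortest $k$-fans from its members to $A+r$, so that $c(F)\le\rho P/2$. We claim that at most $s$ members $t\in B$ lack a $k$-fan in $F$ to $B-t+r$.

For such a $t$, consider the sets $X$ with $X\cap(B+r)=\{t\}$. Let $X_t$ be an inclusion-minimal one among those with the fewest leaving edges in $F$. Fewer than $k$ edges leave $X_t$, so it meets $A$. The cut function $d$ of $F$ satisfies
$$d(X_t\setminus X_{t'})+d(X_{t'}\setminus X_t)\le d(X_t)+d(X_{t'}).$$
As usual for isolating cuts [9], minimality now forces the sets $X_t$ to be disjoint. This proves the claim.

Let $C'\subseteq C$ have more than $4s$ members, and select $4s$ of them at random. By the claim and symmetry, the expected fraction of the others that have no $k$-fan of length at most $\rho P/2$ to the selection and $r$ is below $1/4$. Repeat the selection until this fraction is at most $1/2$, and continue with the unserved members. When at most $4s$ remain, select them all.

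This serves $C'$ with at most $4s\log(2|C'|)$ selected members. Apply the procedure to $C$ to obtain $J_1$, with $|J_1|\le4s\Lambda$. Apply it to $J_1$ to obtain $J$, with $|J|\le4s\log(8s\Lambda)\le4s\mu$. Inequality (2) finishes the proof. ∎

The algorithm uses all scales from $P_{\min}$ to $P_{\max}$. Here $\rho P_{\min}$ is smaller than every positive edge length, and $P_{\max}>Mc(E)$.

**R1.** At each scale $P$, run independent *trials*, each consisting of $s$ independent draws. A vertex $t\in D+r$ *succeeds* in a trial if its sequence $A$ of hubs satisfies $\varphi_k(t,A+r)\le(2s+1)P$. Its *label* at scale $P$ is the number of its first successful trial, together with its sequence in that trial.

**R2.** Put two vertices in the same *cluster* of scale $P$ if their labels agree at every scale $P'\ge P$. The *parent* of a cluster is the cluster of scale $2P$ containing it.

**R3.** If a cluster $C$ contains $r$, set $J(C)=\emptyset$. Otherwise obtain $J(C)\subseteq C$ from Lemma 6. Let $F(C)$ be the union of shortest $k$-fans from the members of $J(C)$ to $J(C')+r$, where $C'$ is the parent of $C$.

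**R4.** For each site $t$, take a shortest $k$-fan from $t$ to $J(C_0)+r$, where $C_0$ is its cluster of scale $P_{\min}$. Add $F(C)$ for every cluster $C$ containing $t$. Choose a route $R_t$ inside this union.

By Lemma 5 with $v=t$, a vertex succeeds in each trial with probability at least $1/2$. All the fans are minimum-cost flows, so the expected running time is polynomial.

All hubs of $r$ equal $r$. Hence every member $t$ of every cluster $C$ of scale $P$ has $\varphi_k(t,J(C)+r)\le\rho P$. The first fan in R4 therefore has length zero, and
$$c(F(C))\le8s\mu\rho P,\qquad F(C)=\emptyset\ \text{ if } r\in C.\tag{6}$$

If $P>M\varphi_k(t,\{r\})$, then (5) never holds and $t$ has the label of $r$. In particular, the only cluster of scale $P_{\max}$ contains $r$.

To see that $R_t$ exists, suppose that fewer than $k$ edges of the union in R4 leave a set containing $t$ but not $r$. This set must meet $J(C_0)$, and inductively it meets $J(C)$ for every ancestor $C$ of $C_0$. The last of these sets is empty, a contradiction.

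### 3.2 The Cost of the Routes

Fix $\epsilon\in(0,1/2]$, a set $S\subseteq D$, and a subgraph $H$ of length $\mathrm{opt}(S)$ containing routes for $S$.

For Lemmas 7 and 8, also fix a set $Y\ni r$ and an integer $1\le j\le k$. Define $g(t)=\varphi_j(t,Y)$ for $t\in S+r$, with fans taken in $G$. For $0\le a<b$, let
$$N(a,b)=\max\sum_Q\Big(1-\frac{4k\,c(Q)}{b-a}\Big),$$
where the maximum is over families of edge-disjoint paths in $H$ from $\{g\ge b\}$ to $\{g\le a\}$. Thus $N(a,b)$ measures the number of short paths along which $g$ drops from $b$ to $a$.

**Lemma 7.** *Consider finitely many pairs of intervals $[a_i,b_i]$ and $[a_i',b_i']$, and put $h_i=b_i-a_i$. Suppose that $a_i'\ge a_i$, that $b_i'-a_i'\ge4kh_i$, and that the intervals $[a_i,b_i']$ are pairwise disjoint. Then*
$$\sum_ih_iN(a_i,b_i)\le64k^2\Big(c(H)+\sum_ih_iN(a_i',b_i')\Big).$$

*Proof.* In this proof all potentials and all sums $\Phi_\lambda$ refer to $H$. Fix one pair and drop its index. Put $Z=\{g\le a\}$, which contains $r$. Put $N'=N(a',b')$ and $\ell=h/(4k)$. There is a family $\mathcal Q$ of at least $N(a,b)$ edge-disjoint paths, each of length at most $\ell$, where $Q$ runs from some $t_Q\in\{g\ge b\}$ to $Z$.

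By (2), every $j$-fan from $t_Q$ to $Z$ has length at least $h$. Apply Lemma 1(b) in $H$, with $j$ paths and penalty $h$. It gives a potential $\hat p_Q\le h$ vanishing on $Z$ with $j\hat p_Q(t_Q)-\Phi(\hat p_Q)\ge h$. In particular, $\Phi(\hat p_Q)\le kh$. Let $p_Q=(\hat p_Q-\ell)^+$. Then
$$jp_Q(t_Q)-\Phi(p_Q)\ge\tfrac34h,\qquad\sum_{Q'\in\mathcal Q}p_Q(t_{Q'})\le\Phi(\hat p_Q)\le kh.\tag{7}$$
The second bound holds because the paths are edge-disjoint, have length at most $\ell$, and end in $Z$.

Apply Lemma 1(c) to $[a',b']$ with $\lambda=4k$, and multiply the potential by $h/(b'-a')\le1/(4k)$. We obtain $q$ with $q=0$ on $Z$, $q=h$ on $\{g\ge b'\}$, and $\Phi(q)\le hN'$. Using the same paths,
$$\sum_{Q\in\mathcal Q}q(t_Q)\le hN'+\ell|\mathcal Q|.\tag{8}$$

Keep each $Q$ independently with probability $\gamma=1/(4k^2)$. Apply Lemma 3 to $q$ and the kept potentials $p_Q$. Each resulting $p_Q'$ vanishes on $Z$ and on $\{g\ge b'\}$, and
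$$p'_Q(t_Q)\ge p_Q(t_Q)-q(t_Q)-\sum_{Q'\ne Q\text{ kept}}p_{Q'}(t_Q).$$
By Lemma 3, (7) and (8), the expectation of $\sum_{Q\text{ kept}}[jp'_Q(t_Q)-\Phi_2(p'_Q)]$ is at least
$$\tfrac34\gamma h|\mathcal Q|-\gamma k(hN'+\ell|\mathcal Q|)-\gamma^2k^2h|\mathcal Q|-hN'\ \ge\ \frac{hN(a,b)}{16k^2}-2hN'.\tag{9}$$
Fix an outcome that is at least this large. Discard the paths with $p'_Q(t_Q)=0$, whose terms are not positive. Every remaining path has $a<g(t_Q)<b'$.

Do this for every pair. Each remaining $p'_Q$ vanishes at $t_{Q'}$ for every other remaining path $Q'$. Within one pair this holds because the supports are disjoint. Between pairs it holds because the intervals $[a_i,b_i']$ are disjoint.

Apply Lemma 3 again, with $\lambda=2$, to all the remaining potentials. The resulting $p_Q''$ satisfy $p''_Q(t_Q)=p'_Q(t_Q)$ and $p_Q''(r)=0$. Since $H$ contains $j$ edge-disjoint paths from $t_Q$ to $r$, we have $jp'_Q(t_Q)\le\Phi_0(p''_Q)$. Therefore
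$$\sum_Q[jp'_Q(t_Q)-\Phi_2(p'_Q)]\le4c(H).$$
Together with (9), this proves the lemma. ∎

A *cell* $(h,i)$ is an interval $[ih,(i+1)h]$, where $h$ is an integer power of 2 and $i\ge1$ is an integer. Write $N_{h,i}=N(ih,(i+1)h)$.

**Lemma 8.** $\displaystyle\Gamma:=\sum_{h,i}h\,i^{-\epsilon}N_{h,i}\le(2k)^{O(1/\epsilon)}c(H)$.

*Proof.* We use the estimate $\sum_{i\le x}i^{-\epsilon}\le2x^{1-\epsilon}$. It shows that $\Gamma$ is finite, since $N_{h,i}\le|E|$, and $N_{h,i}=0$ when $ih>\max g$.

Let $\beta$ be the least power of 2 with $\beta^\epsilon\ge512k^2$. Pair the cell $(h,i)$ with its *parent* $(\beta h,\lceil i/\beta\rceil)$. Such a pair meets the first two conditions of Lemma 7 and lies in $[ih,(i+2\beta)h]$. The children of a cell $(\beta h,i')$ have total weight
$$\sum_{(i'-1)\beta<i\le i'\beta}h\,i^{-\epsilon}\le\frac h{i'}\sum_{i\le i'\beta}i^{-\epsilon}\le2\beta^{-\epsilon}\cdot\beta h\,(i')^{-\epsilon}.\tag{10}$$

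Fix an integer $m\ge0$, and consider the cells with $2^m\le i<2^{m+1}$. A point lies in their intervals $[ih,(i+2\beta)h]$ for at most $\log\beta+3$ values of $h$, and for at most $2\beta+1$ values of $i$ each. Any finite set of these intervals can thus be split into $\beta^2$ families of disjoint intervals. By Lemma 7, summing over these cells gives
$$\sum hN_{h,i}\le64k^2\Big(\beta^2c(H)+\sum hN_{\beta h,\lceil i/\beta\rceil}\Big).$$
Multiply by $2^{-m\epsilon}$, which lies between $i^{-\epsilon}$ and $2i^{-\epsilon}$, and sum over $m$. By (10),
$$\Gamma\le\frac{64k^2\beta^2}{1-2^{-\epsilon}}\,c(H)+256k^2\beta^{-\epsilon}\,\Gamma .$$
The last term is at most $\Gamma/2$, and $\beta=(2k)^{O(1/\epsilon)}$. ∎

Take a tree in $H$ spanning $S+r$. List $S+r$ in the order of first visits on an Euler tour starting at $r$. A *step* is a consecutive pair in this list, and its length is that of its tree path. Each tree edge lies on the paths of at most two steps.

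A *segment* is a set of consecutive vertices of the list. Segments are *non-overlapping* if no two contain the same step. Let $\mathrm{osc}_I$ denote the maximum minus the minimum of a function on a segment $I$. Define
$$\mathrm{Var}_P(Y)=\max\sum_I\big(\mathrm{osc}_I\,\psi_P(\cdot,Y)-\eta/2\big)^+,$$
where the maximum is over families of non-overlapping segments.

**Lemma 9 (Variation).** *For every $Y\ni r$, we have $\sum_P\mathrm{Var}_P(Y)\le\tau\,c(H)$, where $\tau=(2k)^{O(1/\epsilon)}\mu M^\epsilon$.*

*Proof.* For $1\le j\le k$, let $g=\varphi_j(\cdot,Y)$, and let $\bar g$ be $g$ clipped to the interval $[\eta/4,kP]$. By the definition of $\psi_P$, its oscillation on a segment $I$ is at most $\eta/4+\mathrm{osc}_I\,\bar g$ for some $j$. At a loss of a factor $k$, we may therefore fix $j$. It suffices to bound the sum of $\mathrm{osc}_I\,\bar g$ over one non-overlapping family per scale, keeping only the segments with $\mathrm{osc}_I\,\bar g>\eta/4$.

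In such a segment, choose a maximizer $u$ and a minimizer $v$ of $\bar g$ that are closest in the list. Every vertex strictly between them has $\eta/4<g<kP$. Let $Q$ be the tree path from $u$ to $v$, and let $h$ be the power of 2 with $2h\le\mathrm{osc}_I\,\bar g<4h$. Then $[\bar g(v),\bar g(u)]\subseteq[g(v),g(u)]$ contains a cell $(h,i)$ with $\eta/16<h\le kP$ and $i\le16kM$. Assign the segment to this cell. We bound the sum of the values $h$ in two cases.

*Segments with $4k\,c(Q)\le h/2$.* Fix a scale and a cell, and let $q$ be the potential on $H$ given by Lemma 1(c) for that cell. The edges of each path $Q$ contribute at least $h/2$ to $\Phi_{4k}(q)=hN_{h,i}$. Each edge lies on at most two of these paths, so their values $h$ sum to at most $4hN_{h,i}$. A cell is used at $O(\mu)$ scales. The total in this case is $O(\mu)(16kM)^\epsilon\,\Gamma$.

*Segments with $h<8k\,c(Q)$.* Suppose first that every step between $u$ and $v$ has an end with $\eta/4<g<kP$. Charge each such step $8k$ times its length. A step is charged in this way at $O(\mu)$ scales.

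Otherwise $u,v$ form a single step and $\mathrm{osc}_I\,\bar g=kP-\eta/4$. For a fixed step, the values $h$ at different scales are then distinct powers of 2. They sum to at most $16k$ times its length. The total in the second case is thus $O(k\mu)\,c(H)$.

Lemma 8 completes the proof. ∎

For a segment $I$, let $w_P(I)$ be the expected number of sites that are the hub of some, but not all, vertices of $I$ in a draw at scale $P$. The hubs on $I$ differ with probability at most $w_P(I)$. The expected number of distinct hubs on $I$ is at most $1+w_P(I)$.

**Lemma 10.** *There are numbers $W_P\ge0$ with $\sum_PPW_P\le10k\Lambda\tau\,c(H)$ and the following property. For any family of non-overlapping segments, at most $m$ of which do not contain $r$,*
$$\sum_Iw_P(I)\le W_P+m\Lambda/M .$$

*Proof.* Fix $Y\ni r$ and a site $a\in Y$. Put $x(t)=\psi_P(t,Y)$ and $y(t)=\psi_P(t,Y-a)$. Let $e(a,I)$ be the measure of the values $\xi$ that lie in $(x(t),y(t)-\eta]$ for some, but not all, $t\in I$. For a segment $B$, put
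$$o(a,B)=(\mathrm{osc}_B\,x-\eta/2)^++(\mathrm{osc}_B\,y-\eta/2)^+ .$$

Suppose that $a$ is critical in $Y$ for all vertices of $I$. Then $e(a,I)\le\mathrm{osc}_I\,x+\mathrm{osc}_I\,y\le o(a,I)+\eta$, and we call $I$ a *block* of $a$. This happens for at most $k$ sites $a$, and for none if $r\in I$.

Otherwise, take each maximal run in $I$ of vertices for which $a$ is critical. Extend it to a block $B$ by adding one neighboring vertex of $I$, at which $x=y$. The intervals of the run lie in $(\min_Bx,\ \max_By-\eta]$, which has length at most $o(a,B)$. Vertices outside the runs have empty intervals. Hence
$$\sum_{a,I}e(a,I)\le mk\eta+\sum_a\ \sum_{B\text{ block of }a}o(a,B).$$

The blocks of one site are non-overlapping. A step lies in a block of $a$ only if $a$ is critical for one of its two ends. So each step lies in at most $2k$ blocks, and the blocks split into $2k$ non-overlapping families. The terms involving $x$ therefore sum to at most $2k\,\mathrm{Var}_P(Y)$.

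For the terms involving $y$, form $Y'$ by deleting each site of $Y$ independently with probability $1/(2k)$. Let $B$ be a block of $a$, and let $v$ minimize $y$ on $B$. With probability at least $1/(4k)$, the site $a$ is deleted while all path ends of a fixed optimal solution for $y(v)$ survive. In that event $\psi_P(\cdot,Y')\ge y$ with equality at $v$, so $\mathrm{osc}_B\,\psi_P(\cdot,Y')\ge\mathrm{osc}_B\,y$. These terms thus sum to at most $8k^2\,\mathbf E[\mathrm{Var}_P(Y')]$.

Given the set $Y_i$, the site $a_i$ is uniform among its $i$ sites, and $\xi$ has density $1/(kP)$. The required inequality therefore holds with
$$W_P=\frac1{kP}\sum_i\frac1i\,\mathbf E\big[2k\,\mathrm{Var}_P(Y_i)+8k^2\,\mathrm{Var}_P(Y_i')\big].$$
The distributions of $Y_i$ and $Y_i'$ do not depend on $P$, so Lemma 9 bounds $\sum_PPW_P$. ∎

**Lemma 11.** *Let $\theta$ be a scale with $c(H)/n\le\theta\le Mc(H)$, and put $U_\theta=s\sum_{P\ge\theta}W_P$. The expected number of clusters of scale $\theta$ that meet $S$ and do not contain $r$ is at most $30U_\theta+1/M$.*

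*Proof.* At scales above $Mc(H)$, every vertex of $S$ has the label of $r$. At most $L$ scales $P\ge\theta$ remain. Put $\omega(I)=s\sum_Pw_P(I)$, summed over these scales.

Partition the list into segments $I_0,\dots,I_m$, each time taking the longest prefix of the remainder with $\omega\le1/4$. This is possible because single vertices have $\omega=0$. Extending each of $I_0,\dots,I_{m-1}$ by the next vertex gives $m$ non-overlapping segments with $\omega>1/4$. By Lemma 10 and (4), $m/4\le U_\theta+m/8$, so $m\le8U_\theta$. Since $r\in I_0$, the same lemma gives $\omega(I_0)\le U_\theta$.

Fix a segment $I$ of the partition, a vertex $v\in I$ and one of the scales $P$. Put $z=sw_P(I)\le1/4$. Every vertex of $I$ is close to $v$. In one trial, the sequences of hubs on $I$ differ with probability at most $z$. By Lemma 5, some vertex of $I$ fails with probability at most $z+M^{-2}$.

The expected number of distinct sequences on $I$ in a trial is at most $(1+w_P(I))^s\le e^z$. A trial supplies a label to $I$ only if some vertex of $I$ failed in each earlier trial. So the expected number of labels on $I$ at scale $P$ is at most
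$$\frac{e^z}{1-z-M^{-2}}\le\exp(3z+2M^{-2}).$$

The number of clusters meeting $I$ is at most the product of the numbers of labels at these scales. The scales are independent, so its expectation is at most $\exp(3\omega(I)+2LM^{-2})$. The exponent is at most 1. The expectation is thus at most 3, and also at most $1+6\omega(I)+1/M$. Use the second bound for $I_0$ and subtract the cluster of $r$. The total is at most $3m+6U_\theta+1/M$. ∎

**Theorem 1.** *For every $\epsilon\in(0,1]$ and every $S\subseteq D$, the routes chosen in steps R1–R4 satisfy*
$$\mathbf E\Big[c\Big(\bigcup_{t\in S}R_t\Big)\Big]\le(2k)^{O(1/\epsilon)}\log^{1+\epsilon}n\cdot\mathrm{opt}(S).$$

*Proof.* By (6), the length is at most $8s\mu\rho$ times the sum of the scales of the clusters that meet $S$ and avoid $r$. There are no such clusters above scale $Mc(H)$. There are at most $n$ at each scale below $c(H)/n$, and these contribute at most $2c(H)$. By Lemmas 10 and 11, the other scales contribute in expectation at most
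$$\sum_\theta\theta\,(30U_\theta+1/M)\le60s\sum_PPW_P+2c(H)=O(sk\Lambda\tau)\,c(H).$$
The ratio is therefore $(2k)^{O(1/\epsilon)}\Lambda\,\mu^{O(1)}M^\epsilon$. Now $\mu^{O(1)}\le2^{O(1/\epsilon)}M^\epsilon$ and $M=(k\Lambda)^{O(1)}$. Dividing $\epsilon$ by a suitable constant gives the stated bound. ∎

### 3.3 The PSSBB Problem

Run steps R1–R4 once for each requirement $j\le k$, and give each demand the route of its site for its requirement. Define $f(0)=0$ and
$$f(x)=\min_i\sigma_i(1+x/u_i)\qquad(x>0).$$
On an edge with load $x>0$, lay $\lceil x/u_i\rceil$ cables of a minimizing type. They cost at most $f(x)$ per unit length.

Conversely, any cables carrying $x$ cost at least $f(x)/2$ per unit length. Indeed, if $i$ minimizes $\sigma_i/u_i$ among the types used, their cost is at least both $\sigma_i$ and $\sigma_ix/u_i$.

The proof below uses the decomposition of concave functions from [12] and the sampling idea of [18].

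**Theorem 2.** *For every $\epsilon\in(0,1]$, this oblivious algorithm has ratio $(2k)^{O(1/\epsilon)}\log^{1+\epsilon}n$ for the* PSSBB *problem with at most $k$ edge-disjoint paths per demand.*

*Proof.* The function $f$ is non-decreasing, concave and subadditive. At a loss of a factor $k$, we may therefore assume that all demands have the same requirement. Let $x_e$ be our loads, $x_e^*$ the loads of an optimal solution, and $\alpha$ the ratio in Theorem 1.

Fix $z>0$. Mark each demand of size $d$ independently with probability $\min(1,d/z)$, and let $S$ be the set of sites of the marked demands. Under any fixed choice of routes, an edge of load $x$ is used by a marked demand with probability between $\frac12\min(1,x/z)$ and $\min(1,x/z)$. Hence
$$\mathbf E\sum_ec_e\min(x_e,z)\le2z\,\mathbf E\Big[c\Big(\bigcup_{t\in S}R_t\Big)\Big]\le2\alpha z\,\mathbf E[\mathrm{opt}(S)]\le2\alpha\sum_ec_e\min(x_e^*,z).$$
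On the finitely many loads that can occur, $f$ is a non-negative combination of functions $\min(x,z)$. Our expected cost is thus at most $2\alpha\sum_ec_ef(x_e^*)$, which is at most $4\alpha$ times the optimum. ∎

The algorithm does not depend on $\epsilon$. For fixed $k$ and large $n$, taking $\epsilon=1/\sqrt{\log\log n}$ gives the ratio $\log n\cdot2^{O(\sqrt{\log\log n})}$.

**Corollary 1.** *The ratio of Theorem 2 also holds when demands arrive online, independently of the algorithm's random bits, and both routes and cable purchases are irrevocable.*

*Proof.* Use the same routes. Whenever the load $x$ of an edge exceeds its capacity, buy cables for the load $x'$ with $f(x')=2f(x)$. The value of $f$ at least doubles between purchases. The total cost per unit length is therefore at most four times the value of $f$ at the final load. ∎

Finally, we show that the form of Theorem 2 cannot be improved much. The construction in part (a) is the binary tree used for the online lower bound in [17].

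**Theorem 3.** *Even with one cable type, every randomized oblivious algorithm has worst-case ratio*

(a) *$\Omega(\log n)$, if all requirements equal any given $k\ge2$;*

(b) *at least $\frac12\sqrt{k-1}$, if requirements may differ;*

(c) *$\Omega(\sqrt n)$ for $k=2$, if each demand may have its own sink.*

*Proof.* Use unit demands and one cable type of unit cost that is large enough for all of them.

(a) Take a complete binary tree rooted at $r$, and replace each edge by $k-1$ parallel edges of length zero. Join each leaf to $r$ by an edge of length 1. Place demands along the path to a uniformly random leaf, so that the optimum is 1.

The route of a vertex $v$ on this path uses the unit edge of some leaf below $v$; fix one for each $v$. If $v$ is internal, that leaf is not below the next vertex of the path with probability $1/2$. The leaves for which this happens are distinct, so the expected cost is $\Omega(\log n)$.

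(b) Let $m=k-1$, and take vertices $r=v_0,v_1,\dots,v_m$. Join $v_{i-1}$ and $v_i$ by $m-i+1$ edges of length zero and one edge of length 1. Add a *long* edge $v_0v_m$ of length $\sqrt m$. Give $v_i$ the requirement $m-i+2$.

The cut around $\{v_i,\dots,v_m\}$ shows that the route of $v_i$ uses the $i$th unit edge or the long edge. Either one suffices, together with the edges of length zero. If some $v_i$ uses the long edge with probability at least $1/2$, present that demand alone. The expected cost is at least $\sqrt m/2$, and the optimum is at most 1. Otherwise present all the demands. The expected cost is at least $m/2$, and the optimum is at most $\sqrt m$.

(c) Use the same graph with $m=n$, but with only one edge of length zero between consecutive vertices. The demand at $v_i$ asks for two edge-disjoint paths to $v_{i-1}$. The argument of (b) applies unchanged. ∎

## References

1. R.K. Ahuja, T.L. Magnanti and J.B. Orlin, *Network Flows*, Prentice Hall, 1993.
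2. S. Antonakopoulos, C. Chekuri, B. Shepherd and L. Zhang, "Buy-at-bulk network design with protection," *Mathematics of Operations Research*, 36(1), 2011.
3. B. Awerbuch and Y. Azar, "Buy-at-bulk network design," in *Proc. FOCS*, 1997.
4. G. Călinescu, H. Karloff and Y. Rabani, "Approximation algorithms for the 0-extension problem," in *Proc. SODA*, 2001.
5. C. Chekuri and R. Jain, "Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing," arXiv:2404.16725, 2024.
6. C. Chekuri and R. Jain, "A polylogarithmic approximation for buy-at-bulk network design with protection," 2026.
7. C. Chekuri and N. Korula, "Single-sink network design with vertex connectivity requirements," in *Proc. FSTTCS*, 2008.
8. J. Chuzhoy and S. Khanna, "Algorithms for single-source vertex connectivity," in *Proc. FOCS*, 2008.
9. E. Dahlhaus, D.S. Johnson, C.H. Papadimitriou, P.D. Seymour and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM J. on Computing*, 23(4), 1994.
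10. J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," in *Proc. STOC*, 2003.
11. M. Garg, F. Hommelsheim and A. Lindermayr, "Optimal online weighted connectivity augmentation," arXiv:2610.42046, 2026.
12. A. Goel and D. Estrin, "Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk," in *Proc. SODA*, 2003.
13. A. Goel and I. Post, "One tree suffices: a simultaneous O(1)-approximation for single-sink buy-at-bulk," in *Proc. FOCS*, 2010.
14. F. Grandoni and T. Rothvoß, "Network design via core detouring for problems without a core," in *Proc. ICALP*, 2010.
15. S. Guha, A. Meyerson and K. Munagala, "A constant factor approximation for the single sink edge installation problems," in *Proc. STOC*, 2001.
16. A. Gupta, R. Krishnaswamy and R. Ravi, "Tree embeddings for two-edge-connected network design," in *Proc. SODA*, 2010.
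17. A. Gupta, R. Krishnaswamy and R. Ravi, "Online and stochastic survivable network design," *SIAM J. on Computing*, 41(6), 2012.
18. A. Gupta, A. Kumar and T. Roughgarden, "Simpler and better approximation algorithms for network design," in *Proc. STOC*, 2003.
19. M. Hajiaghayi and S. Seddighin, "Online survivable network design with arbitrarily small connectivity loss," arXiv:2611.16521, 2026.
20. D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, 2, 1987.
21. M. Imase and B.M. Waxman, "Dynamic Steiner tree problem," *SIAM J. on Discrete Mathematics*, 4(3), 1991.
22. R. Jothi and B. Raghavachari, "Improved approximation algorithms for the single-sink buy-at-bulk network design problems," in *Proc. SWAT*, 2004.
23. J. Kleinberg, "Detecting a network failure," in *Proc. FOCS*, 2000.
24. F.S. Salman, J. Cheriyan, R. Ravi and S. Subramanian, "Approximating the single-sink link-installation problem in network design," *SIAM J. on Optimization*, 11(3), 2000.
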